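# A short derivation of the update-resilient Kalman filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Yi and Zorzi which identifies the update-resilient Kalman filter as the solution of a dynamic minimax game. The proof rests on one identity: the squared error of the Kalman update is an affine function of the log-likelihood ratio between the least favorable and the nominal density. The inequality $\ln u\le u-1$ then turns the divergence constraint directly into the sharp error bound. No minimax theorem, variational calculus or duality theory is needed. The argument also shows that the solution is unique, and it covers the risk sensitive version of the filter.

*Key words:* Robust Kalman filtering; Gibbs' inequality; Saddle point.

## 1 Introduction

In minimax filtering, an estimator plays against an adversary who picks the model from a ball about the nominal one. For balls in the Kullback-Leibler (KL) divergence with a Gaussian center, the static game was solved by Levy and Nikoukhah [2], see also [4], and a filtering game with one ball per time step was solved in [3]. Yi and Zorzi [1] placed the ball about the observation model. Their main result [1, Theorem 3] says that the minimax estimator is a Kalman filter whose posterior covariance is inflated after each measurement. They call it the update-resilient Kalman filter (U-RKF).

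The available proofs reach this answer by solving optimization problems over functions. The derivation in [1] invokes a minimax theorem, finds the adversary's reply to a general estimator from the first variation of a Lagrangian, and studies the dual problem. It then appeals to the static result [2, Theorem 1]. The shortest proof of that static result known to us, and the closest to the present work, is due to Fauß, Dytso and Poor [5]. They optimize a Lagrangian by exponential tilting, take a Gâteaux derivative in the estimator, and check the resulting fixed point condition with Woodbury's identity. They finish by evaluating and optimizing the dual function and using strong duality.

In this paper we show that these optimization steps can be dropped. We write the nominal density in terms of the Kalman error $e$ and the observation, which are independent, and we change only the covariance of $e$. The equation that fixes the risk sensitivity parameter $\theta$ then says exactly that
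$$
\ln\frac{f^\star}{f}=c+\frac{\theta}{2}\left(\|e\|^2-\operatorname{tr}V\right).
$$
Here $f$ and $f^\star$ are the nominal and the modified density, $V$ is the modified covariance and $c$ is the radius of the ball. Under any model in the ball, the left-hand side has mean at most $c$. Hence $\|e\|^2$ has mean at most $\operatorname{tr}V$, and under $f^\star$ no estimator does better.

The filter and the least favorable density are due to [1,2]; our contribution is the shorter proof. Its ingredients are classical. Lemma 2 below is Gibbs' inequality [8], in the form that underlies the Donsker–Varadhan formula [9]. Saddle points of games with a log-likelihood payoff are studied in [10]. Checking the two saddle inequalities for a candidate pair is a standard device, carried out with Lagrangian methods for related problems in [6,7]. The eigenvalue form of the equation for $\theta$ is taken from [5].

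The paper is organized as follows. Section 2 recalls the game. Section 3 contains the theorem and its proof. Section 4 treats the risk sensitive filter, and Section 5 concludes.

*Notation:* For a symmetric matrix $K$, we write $K>0$ if it is positive definite and $\sigma_{max}(K)$ for its largest eigenvalue. The density of $\mathcal N(0,K)$ is $\phi(\cdot\,;K)$, and $\mathbb E_h$ is the expectation under the density $h$. For densities $h$ and $f>0$ we set $\mathcal D(h,f)=\int h\ln(h/f)$, with $0\ln0=0$. This integral is well defined in $[0,\infty]$ because the integrand is at least $h-f$. Functions that agree almost everywhere are identified.

## 2 Problem formulation

The nominal model is
$$
x_{t+1}=Ax_t+\epsilon_t,\qquad y_t=Cx_t+\varepsilon_t, \tag{1}
$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$, $\epsilon_t\sim\mathcal N(0,Q)$ and $\varepsilon_t\sim\mathcal N(0,R)$, $t\ge0$, are mutually independent, and $P_0,Q,R>0$. The nominal observation density is thus $\psi_t(y|x)=\phi(y-Cx;R)$.

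At time $t$ the past observations $Y_{t-1}$ are fixed, and both players inherit a prior density $\tilde p_t(x|Y_{t-1})$ for $x_t$. At $t=0$ this is the density of $x_0$. Given a tolerance $c_t>0$, the adversary may replace $\psi_t$ by any measurable $\tilde\psi_t\ge0$ such that
$$
\iint\tilde\psi_t\,\tilde p_t\,dy\,dx=1,\qquad
\iint\tilde\psi_t\,\tilde p_t\ln\frac{\tilde\psi_t}{\psi_t}\,dy\,dx\le c_t. \tag{2}
$$
These are the constraints of [1]. In particular, $\tilde\psi_t$ need not be Gaussian, and it is the product $\tilde\psi_t\tilde p_t$ that is normalized.

Every prior that occurs will turn out to be positive. We can therefore identify $\tilde\psi_t$ with the joint density $h=\tilde\psi_t\tilde p_t$ of $(x_t,y_t)$. With $f_t=\psi_t\tilde p_t$, the ambiguity set (2) becomes
$$
\mathcal B_t=\{\,h \text{ a probability density on }\mathbb R^{n+m}\ :\ \mathcal D(h,f_t)\le c_t\,\}. \tag{3}
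$$
The estimator is chosen from the set $\mathcal G_t$ of all measurable $g:\mathbb R^m\to\mathbb R^n$ such that $\mathbb E_h\|g(y)\|^2<\infty$ for every $h\in\mathcal B_t$.

**Problem 1.** For $t=0,1,\dots$, find a minimizer $g_t^\star$ and a corresponding maximizer $f_t^\star$ of
$$
\min_{g\in\mathcal G_t}\ \max_{h\in\mathcal B_t}\ J(h,g),\qquad J(h,g)=\tfrac12\,\mathbb E_h\|x-g(y)\|^2. \tag{4}
$$
The next prior is obtained by conditioning $f_t^\star$ on $y_t$ and applying the state equation in (1):
$$
\tilde p_{t+1}(x'|Y_t)=\int\phi(x'-Ax;Q)\,f_t^\star(x|y_t)\,dx. \tag{5}
$$

## 3 Update-resilient Kalman filter

We need only the following form of Gibbs' inequality.

**Lemma 2.** *Let $f$ and $q$ be positive densities such that $\ln(q/f)$ is bounded below. For every density $h$ with $\mathcal D(h,f)<\infty$,*
$$
\mathbb E_h\ln(q/f)\le\mathcal D(h,f), \tag{6}
$$
*with equality if and only if $h=q$.*

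**Proof.** We have pointwise
$$
h\ln(q/f)\le h\ln(h/f)+q-h,
$$
with equality exactly where $h=q$. Indeed, this is $\ln u\le u-1$ with $u=q/h$ where $h>0$, and it reads $0<q$ where $h=0$. The right-hand side is integrable and the left-hand side is bounded below by a multiple of $h$, so both are integrable. Integration gives the claim. ∎

For $P>0$ and $0\le\theta<1/\sigma_{max}(P)$, define
$$
\gamma(P,\theta)=\tfrac12\Big(\ln\det(I-\theta P)+\operatorname{tr}\big((I-\theta P)^{-1}-I\big)\Big). \tag{7}
$$
The next statement is [1, Theorem 3], written in terms of $\theta_t=\lambda_t^{-1}$ and supplemented with uniqueness.

**Theorem 3.** *In Problem 1, the prior at each time $t\ge0$ is $\mathcal N(\hat x_t,P_t)$ with $P_t>0$. Set*
$$
L_t=P_tC^\top(CP_tC^\top+R)^{-1},\qquad P_{t|t}=(I-L_tC)P_t. \tag{8}
$$

*(i) The nominal posterior covariance is $P_{t|t}>0$. The equation $\gamma(P_{t|t},\theta_t)=c_t$ has exactly one solution with $0<\theta_t<1/\sigma_{max}(P_{t|t})$, and*
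$$
V_{t|t}:=(P_{t|t}^{-1}-\theta_tI)^{-1}>0. \tag{9}
$$

*(ii) The unique minimizer of (4) is*
$$
\hat x_{t|t}=g_t^\star(y_t)=\hat x_t+L_t(y_t-C\hat x_t). \tag{10}
$$
*The corresponding maximizer $f_t^\star$ is unique, and its posterior is $\mathcal N(\hat x_{t|t},V_{t|t})$. The pair $(f_t^\star,g_t^\star)$ is a saddle point, with value $\frac12\operatorname{tr}V_{t|t}$.*

*(iii) The next prior is $\mathcal N(\hat x_{t+1},P_{t+1})$, where*
$$
\hat x_{t+1}=A\hat x_{t|t},\qquad P_{t+1}=AV_{t|t}A^\top+Q. \tag{11}
$$

**Proof.** We argue by induction. Suppose that the prior at time $t$ is $\mathcal N(\hat x_t,P_t)$ with $P_t>0$, as it is for $t=0$. Abbreviate $f_t,c_t,P_{t|t}$ to $f,c,P$. Let $g^\star$ be the affine map in (10), and put $e=x-g^\star(y)$.

(i) The change of variables $(x,y)\mapsto(e,y)$ is affine with unit Jacobian, so $(e,y)$ is a nondegenerate Gaussian vector under $f$. As in the ordinary Kalman update, $\mathbb E_fe=0$ and
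$$
\operatorname{Cov}(e,y)=P_tC^\top-L_t(CP_tC^\top+R)=0,\qquad \operatorname{Cov}(e)=\operatorname{Cov}(e,x)=P.
$$
Hence $P>0$ and $f(x,y)=r(y)\,\phi(e;P)$, where $r>0$ is the marginal density of $y$.

If $\sigma_1,\dots,\sigma_n$ are the eigenvalues of $P$, then
$$
\gamma(P,\theta)=\tfrac12\sum_{i=1}^n(u_i-1-\ln u_i),\qquad u_i=(1-\theta\sigma_i)^{-1}.
$$
On $[1,\infty)$ the function $u-1-\ln u$ increases strictly and continuously from $0$ to $\infty$. So does $\gamma(P,\cdot)$ on $[0,1/\sigma_{max}(P))$, and (i) follows. From now on $\theta=\theta_t$ and $V=V_{t|t}$.

(ii) Define the density
$$
f^\star(x,y)=r(y)\,\phi(e;V). \tag{12}
$$
By (9) we have $PV^{-1}=I-\theta P$, and so $(I-\theta P)^{-1}-I=VP^{-1}-I=\theta V$. The equation $\gamma(P,\theta)=c$ therefore reads $\ln\det(I-\theta P)=2c-\theta\operatorname{tr}V$. Dividing $f^\star$ by $f$, we obtain
$$
\ln\frac{f^\star}{f}=\frac\theta2\|e\|^2+\frac12\ln\det(I-\theta P)
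=c+\frac\theta2\big(\|e\|^2-\operatorname{tr}V\big). \tag{13}
$$

Both candidates are admissible. The mean of (13) under $f^\star$ is $c$, so $f^\star\in\mathcal B_t$. Lemma 2 with $q\propto f\exp(\delta\|y\|^2)$, for small $\delta>0$, gives $\mathbb E_h\|y\|^2<\infty$ for all $h\in\mathcal B_t$, so $g^\star\in\mathcal G_t$.

Let $h\in\mathcal B_t$. By Lemma 2 with $q=f^\star$, the mean of (13) under $h$ is at most $\mathcal D(h,f)\le c$. That is,
$$
J(h,g^\star)\le\tfrac12\operatorname{tr}V, \tag{14}
$$
with equality if and only if $h=f^\star$.

Let $g\in\mathcal G_t$. Under $f^\star$ the vector $e$ has mean zero and is independent of $y$. Expanding the square of $x-g(y)=e+(g^\star(y)-g(y))$ gives
$$
J(f^\star,g)=\tfrac12\operatorname{tr}V+\tfrac12\mathbb E_r\|g(y)-g^\star(y)\|^2. \tag{15}
$$

By (14) and (15), $(f^\star,g^\star)$ is a saddle point. The worst case cost of $g^\star$ is $\frac12\operatorname{tr}V$ and is attained only at $f^\star$, while every other estimator costs strictly more at $f^\star$. This gives both uniqueness claims. The posterior $\mathcal N(\hat x_{t|t},V)$ is read off from (12).

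(iii) By (5), the next prior is the law of $Ax+\epsilon$ with $x\sim\mathcal N(\hat x_{t|t},V)$ and $\epsilon\sim\mathcal N(0,Q)$ independent. It is Gaussian with the moments (11), and $P_{t+1}\ge Q>0$. This completes the induction. ∎

The proof places no restriction on $A$, $C$ or the size of $c_t$, and it applies unchanged to time-varying matrices. It also excludes multiple saddle points, a possibility left open in [1]. Two points of the statement deserve a comment.

**The range of the parameter.** In terms of $\lambda_t=\theta_t^{-1}$, the range in (i) is $\lambda_t>\sigma_{max}(P_{t|t})$, in agreement with [3, Section II]. The reverse inequality in [1, Theorem 3] is a misprint. It would give $P_{t|t}^{-1}-\lambda_t^{-1}I$ a negative eigenvalue, so that $V_{t|t}$ could not be a covariance matrix.

**The role of the normalization.** As in [1,3], condition (2) does not require $\int\tilde\psi_t(y|x)\,dy=1$ for each $x$. The theorem depends on this convention. Indeed, any $h\in\mathcal B_t$ whose posterior is $\mathcal N(\hat x_{t|t},V_{t|t})$ attains equality in (14), and so equals $f_t^\star$. Since $x=g_t^\star(y)+e$, the covariance of $x$ under $f_t^\star$ is
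$$
P_t+V_{t|t}-P_{t|t}>P_t.
$$
A function $\tilde\psi_t$ normalized for each $x$ would leave this covariance equal to $P_t$. Hence no such function in the ambiguity set produces the posterior of Theorem 3.

## 4 Update risk sensitive filter

In [1, Section 6] the divergence constraint is replaced by a penalty. For a fixed $\theta>0$, consider
$$
\min_g\ \max_h\ \ J(h,g)-\theta^{-1}\mathcal D(h,f_t). \tag{16}
$$
Here $h$ ranges over the densities with $\mathcal D(h,f_t)<\infty$, and $g$ over the estimators with finite second moment under all of them. The priors are again propagated by (5). The weight $\theta^{-1}$ and the upper bound on $\theta$ below are the reciprocals of those printed in [1], as the covariance formula stated there requires.

**Corollary 4.** *As long as $\theta<1/\sigma_{max}(P_{t|t})$, the game (16) has a unique saddle point, and the resulting filter is (8)–(11) with $\theta_t=\theta$.*

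**Proof.** Define $g^\star$ and $f^\star$ by (10) and (12) with $\theta_t=\theta$. The first equality in (13) does not involve $c$, so it still holds. It shows that $\mathcal D(f^\star,f_t)<\infty$, and $g^\star$ is admissible as before. By Lemma 2,
$$
J(h,g^\star)-\theta^{-1}\mathcal D(h,f_t)\le-\frac1{2\theta}\ln\det(I-\theta P_{t|t}),
$$
with equality if and only if $h=f^\star$. The penalty does not depend on $g$, so by (15) the unique best reply to $f^\star$ is $g^\star$. Uniqueness and the prediction step follow as in Theorem 3. ∎

## 5 Conclusion

We have derived U-RKF from the ordinary Kalman update and the inequality $\ln u\le u-1$, allowing nonlinear estimators and non-Gaussian perturbations. Identity (13) is what makes the derivation short: for the Kalman update, the loss is an affine function of a log-likelihood ratio, whose mean the KL constraint bounds directly. The same identity gives the uniqueness of the solution and the risk sensitive filter.

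## References

[1] S. Yi and M. Zorzi. An update-resilient Kalman filtering approach. arXiv:2504.07847, 2025.

[2] B. C. Levy and R. Nikoukhah. Robust least-squares estimation with a relative entropy constraint. *IEEE Transactions on Information Theory*, 50(1):89–104, 2004.

[3] B. C. Levy and R. Nikoukhah. Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance. *IEEE Transactions on Automatic Control*, 58(3):682–695, 2013. arXiv:1004.2519.

[4] L. P. Hansen and T. J. Sargent. *Robustness*. Princeton University Press, 2008.

[5] M. Fauß, A. Dytso and H. V. Poor. MMSE bounds under Kullback–Leibler divergence constraints on the joint input-output distribution. arXiv:2006.03722, 2020.

[6] M. Fauß, A. Dytso, A. M. Zoubir and H. V. Poor. Tight MMSE bounds for the AGN channel under KL divergence constraints on the input distribution. arXiv:1804.10151, 2018.

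[7] M. Zorzi. On the robustness of the Bayes and Wiener estimators under model uncertainty. *Automatica*, 83:133–140, 2017. arXiv:1508.01904.

[8] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[9] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[10] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4):1367–1433, 2004.
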